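# How Many Prices Does Efficient Many-to-One Matching Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matching model of Kolotilin and Wolitzky (2026), personalized prices are efficient, while uniform prices can segregate students inefficiently. We let each school post one price for each of $k$ student labels and measure the welfare loss in the best equilibrium. We consider their mean-measurable model, with a continuous positive ability density on an interval, a bounded marginal value of ability, and a taste for school quality that rises linearly with ability. If labels are fixed before the technology and the distribution of schools are known, the smallest worst-case loss is $e^{-\Theta(k)}$. Ordered labels cannot attain this rate: grades lose at least order $k^{-2}$, and monotone noisy tests lose at least order $k^{-6}$. Two random labels tailored to the economy eliminate the loss. However, in an example arbitrarily close to the mean-measurable case, even tailored labels lose at least order $k^{-2}$.

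**Keywords:** matching, peer effects, personalized prices, segregation, majorization, martingale transport. **JEL:** C78, D47, D62, D82.

## 1. Introduction

When students affect one another, tuition has two jobs. It must ration school quality, and it must reward students for what they contribute to their classmates. Kolotilin and Wolitzky (2026), henceforth KW, compare two ways of setting it. If tuition can depend on a student's exact ability, equilibrium is efficient and may mix students of different abilities. If each school posts a single price, students may segregate completely even when mixing is efficient.

How much personalization does efficiency require? Is a short list of tuition categories enough? Should the categories be merit grades?

This paper answers these questions in KW's mean-measurable model, where a school's value depends on its students only through their mean ability. We assume that the taste for school quality rises linearly with ability, so that uniform prices force segregation. Each student receives one of $k$ labels, and each school posts one price per label. Students who share a label face the same prices and still sort by ability, so all mixing must occur across labels. We evaluate a classification of students by its best equilibrium.

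If labels can be tailored to the economy, two random labels suffice. This follows from a known result on martingale couplings. But a classification used by a whole school system must serve economies that its designer has not seen. Our main result concerns labels that may depend on the ability distribution, but not on the technology or the distribution of schools.

For these labels, we determine how far KW's efficiency theorem extends. With a bounded marginal value of ability, the smallest worst-case loss lies between two exponentially decreasing functions of $k$ (Theorem 1). Thus no finite classification is efficient in every economy, and a loss of $\delta$ can be guaranteed with $\Theta(\log(1/\delta))$ labels and no fewer. The constants depend only on the ratio of the largest to the smallest ability density. They are far apart, so the result identifies a rate and not a practical number of labels.

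The classification that attains this rate does not rank students. Each label carries information about ability at just one scale, or none at all. Some departure from ranking is necessary, because grades and monotone noisy tests have losses that fall at most polynomially in $k$ (Theorem 2).

Finally, the positive results cannot be extended to KW's moment-measurable model. We give an arbitrarily small perturbation of a mean-measurable economy in which every classification, however tailored, loses at least order $k^{-2}$ (Theorem 3).

**Related Literature.** The closest work is KW, which treats the cases of one price and fully personalized prices. Earlier analyses of these cases include Rothschild and White (1995), Bénabou (1996), Epple and Romano (1998), and Becker and Murphy (2000). We know of no earlier bounds for the intermediate cases in this model.

Elsewhere, coarse instruments typically lose a power of $1/k$. The loss is of order $k^{-2}$ for priority classes (Wilson, 1989) and finite menus (Bergemann, Yeh, and Zhang, 2021). Jin and Li (2026) find a worst-case revenue shortfall of order $k^{-1}$ from limiting a price list. McAfee (2002) studies matching with two classes, and Nisan and Segal (2006) bound the number of prices needed to support efficient allocations. Our labels restrict what prices can depend on, but students still reveal their abilities by choosing schools. The exponential rate exploits this self-selection.

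The two-label benchmark rests on Hobson and Neuberger (2012) and Beiglböck and Juillet (2016). Their coupling chooses how to divide the population after the target is known, whereas our division must serve all targets. Our proofs borrow three further ideas. Pooling on intervals is central in Kleiner, Moldovanu, and Strack (2021). Splitting a point between neighboring grid points is dual quantization (Pagès and Wilbertz, 2012). Pairing two populations by cumulative moments is a standard device, used for instance by Jourdain and Margheriti (2020). In addition, inequality (2) below has the form of the feasibility condition in relocation scheduling (Kaplan, 1986).

Section 2 sets out the model, and Section 3 reduces equilibrium to a scheduling problem. Section 4 treats labels fixed in advance. Section 5 gives the moment-measurable example, and Section 6 discusses limitations. Proofs are in the Appendix.

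## 2. Model

A unit mass of schools has qualities $x\in X=[0,1]$ with distribution $F$. A unit mass of students has abilities $y\in Y=[0,1]$ with distribution $G$. Both distributions have continuous, strictly positive densities, $f$ and $g$. We fix $G$, together with a number $R$ such that $\max g\le R\min g$.

A student of ability $y$, at a school of quality $x$ whose students have mean ability $z$, obtains
$$
v(x,z)+\varphi(x)(y-z)
$$
minus tuition. The functions $v$ and $\varphi$ are twice continuously differentiable, with
$$
v_{zz}<0<v_{xz},\qquad |v_z|\le 1,\qquad \varphi'>0 .
$$
The school thus generates total value $v(x,z)$, and the bound on $v_z$ fixes the units of welfare. An *economy* is a triple $(v,\varphi,F)$. By KW's Corollary 2, positive assortative segregation is the unique uniform price equilibrium of every such economy.

We index schools by their rank $t=F(x)$ and write $S=G^{-1}$. Let $\mathcal T$ be the set of nondecreasing functions $T:[0,1]\to Y$ such that
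$$
\int_0^tT\ge\int_0^tS\quad\text{for all }t,\text{ with equality at }t=1 .
$$
By KW's Theorems 3 and 4, first-best welfare is $\max_{T\in\mathcal T}\int_0^1v(F^{-1}(t),T(t))\,dt$, and the maximizer is continuous and strictly increasing.

A *classification* with $k$ labels is a measurable map $\pi:Y\to\Delta(\{1,\dots,k\})$. A student of ability $y$ receives label $j$ with probability $\pi_j(y)$, so label $j$ has ability measure $\nu_j(dy)=\pi_j(y)G(dy)$. The classification is *deterministic* if each $\pi_j$ takes values in $\{0,1\}$. An *assignment* is a distribution of $(x,y,j)$ whose $x$-marginal is $F$ and whose $(y,j)$-marginal is given by $(\nu_j)$. It determines mean abilities $z(x)=\mathbb E[y\mid x]$ and welfare $\mathbb E[v(x,z(x))]$.

**Definition 1.** A *$\pi$-equilibrium* is an assignment together with prices $p_1,\dots,p_k:X\to\mathbb R$ such that, for almost every assigned triple $(x,y,j)$, school $x$ maximizes
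$$
v(x',z(x'))+\varphi(x')(y-z(x'))-p_j(x')
$$
over $x'\in X$.

The *loss* of $\pi$ in an economy is first-best welfare minus the supremum of welfare over $\pi$-equilibria. Let $L(\pi)$ be the supremum of this loss over all economies. Let $L_k$ be the infimum of $L(\pi)$ over classifications with $k$ labels.

**Remark 1 (Relation to Uniform Prices).** Definition 1 applies KW's uniform price conditions label by label. As in their definition, students optimize and markets clear, but schools do not set prices strategically. KW also allow schools of equal quality to have different student bodies. This would not reduce the loss, because the sorting argument below still applies and $v$ is concave in $z$.

## 3. Prices and Schedules

Think of schools as enrolling students in order of rank, so that $t$ plays the role of time. Each label is then a queue, with its least able students in front.

Formally, let $Q_j:[0,\nu_j(Y)]\to Y$ be the quantile function of $\nu_j$. A *schedule* consists of nondecreasing functions $M_1,\dots,M_k$ on $[0,1]$ with $M_j(0)=0$, $M_j(1)=\nu_j(Y)$, and $\sum_jM_j(t)=t$. Its *profile* $z$ is defined by
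$$
\int_0^tz=\sum_j\int_0^{M_j(t)}Q_j .
$$
Let $\mathcal Z(\pi)$ be the set of profiles.

**Lemma 1.** *In every economy, the mean abilities attainable in a $\pi$-equilibrium, as functions of school rank, are exactly the elements of $\mathcal Z(\pi)$. Moreover,*
$$
L(\pi)=\sup_{T\in\mathcal T}\ \inf_{z\in\mathcal Z(\pi)}\|z-T\|_1. \tag{1}
$$

The designer must therefore divide students into $k$ queues that can be merged to approximate every feasible matching. Approximating a single matching is much easier.

**Proposition 1.** *For every economy, some classification with two labels, possibly random, has an efficient equilibrium.*

The proposition shows that the losses in the next section come entirely from having to fix the labels in advance.

## 4. Labels Fixed in Advance

The following theorem is our main result.

**Theorem 1.** *There are constants $C,c>0$, depending only on $R$, such that for every $k\ge1$,*
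$$
(8R)^{-22k}\le L_k\le Ce^{-ck}.
$$
*The lower bound holds for all classifications, including random ones. The upper bound is achieved by a deterministic classification. It is also achieved by a random classification that depends on $G$ only through $R$.*

### 4.1 Why Labels Run Out

Let $I\subset Y$ be an interval of length $\ell$ and mean ability $\mu$. Let $T_I\in\mathcal T$ pool $I$ and segregate all other students: it equals $\mu$ on the ranks corresponding to $I$, and equals $S$ elsewhere. Define
$$
N_j=\int_I(\mu-y)_+\,d\nu_j,\qquad P_j=\int_I(y-\mu)_+\,d\nu_j .
$$
Schools can reach the above-average students in a label only after enrolling its below-average students. These must be balanced by above-average students from other labels. This gives a necessary condition for pooling.

**Lemma 2.** *If $\|z-T_I\|_1\le\delta$ for some $z\in\mathcal Z(\pi)$, then the labels can be ordered so that*
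$$
\sum_{j\le i}N_j\le\sum_{j<i}P_j+3\delta+4\ell\sqrt{R\delta}\qquad\text{for all }i. \tag{2}
$$

To see the logic of the lower bound, take $\delta=0$ and $I=[0,\ell]$. Some label must have students in $I$ but none below $\mu$. That label is absent from $[0,\mu]$, so pooling this smaller interval requires another label. Each successive scale uses up a label. When $\delta>0$, small labels can be chained together to unlock larger ones. The proof shows that such chains cannot improve on an exponential rate.

**Remark 2 (Curvature).** The lower bound does not rely on sharply curved technologies. With $v(x,z)=-(z-x)^2/2$ held fixed and only $F$ varying, the worst-case loss is at least $L(\pi)^2/2$.

### 4.2 Ordered Labels

A classification is a *grading* if it is deterministic and each label is an interval of abilities. More generally, it is a *monotone test* if $\sum_{i\ge j}\pi_i(y)$ is nondecreasing in $y$ for every $j$. Monotone tests include pure lotteries and all signals with monotone likelihood ratios.

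**Theorem 2.** *There is $c>0$, depending only on $R$, such that the following hold:*

1. *Every grading with $k$ labels has $L(\pi)\ge ck^{-2}$.*
2. *Every monotone test with $k$ labels has $L(\pi)\ge ck^{-6}$.*

A grading cannot pool the students within one grade. A monotone test is nearly a lottery on some interval of length of order $k^{-2}$, and cannot pool that interval.

### 4.3 Why One Scale per Label Suffices

Suppose we wish to pool an interval. Divide its students by lottery into $K$ equal classes, each with its own label. Mix the above-average students of class 1 with the below-average students of class 2, then do the same for classes 2 and 3, and so on. Every label is enrolled from the bottom up, and every school has the right mean. Only the bottom of class 1 and the top of class $K$ are left over.

One additional class removes the leftovers, provided that its top and bottom carry different labels. Its top starts the chain and its bottom ends it. Thus the whole interval can be pooled even though only a share of order $1/K$ of its students have informative labels.

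Our classification assigns a fixed number of classes to each scale $2^{-i}$, for $i=1,\dots,J$. Within these classes, labels repeat periodically along the ability axis. An interval of length at least a constant times $2^{-J}$ is pooled with the help of the classes at its own scale, while the remaining classes form the chain. This takes $O(J)$ labels.

The main difficulty is that an efficient matching need not pool intervals. We approximate it by a matching that, at each rank, mixes two adjacent pooled intervals. The same labels appear in both intervals, so the two chains must be run concurrently without violating the order of any queue. Appendix A.4 shows that this can be done exactly, even when the intervals have very different lengths.

## 5. Moment-Measurable Peer Effects

KW also allow a school's value to depend on $z=\mathbb E[m(x,y)\mid x]$ for a function $m$ other than $y$. When $m_y$ is strictly log-supermodular, their Theorem 8 shows that the efficient assignment is single-dipped. Better schools may then enroll both stronger and weaker students than worse schools do. A downward-sloping branch of this kind conflicts with sorting within labels.

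Let $F$ be uniform on $[0,1]$ and, translating abilities, let $G$ be uniform on $[-\frac14,\frac34]$. For $\varepsilon\in(0,\frac12]$, define
$$
m(x,y)=y+\varepsilon\Big(xy^2-\frac{x^2y}{4}-\frac{x^3}{16}\Big),\qquad
v(x,z)=z-\frac14\Big(z-\frac x2-\frac{\varepsilon x^3}{4}\Big)^2 .
$$
A student obtains $v(x,z)+x\,(m(x,y)-z)$ minus tuition. Equilibrium and loss are defined as before, with this payoff and this definition of $z$. On the feasible range, $v_z>0$ and $v_{zz}<0<v_{xz}$. Also, $m_y$ is positive and strictly log-supermodular.

**Theorem 3.** *In this economy, every classification with $k$ labels has loss at least $2^{-16}\varepsilon k^{-2}$.*

At $\varepsilon=0$, the economy is a rescaling of the full compression example in KW's Figure 1(b), and two tailored labels are efficient. For every $\varepsilon>0$, no finite number is. So neither Proposition 1 nor the exponential upper bound survives this perturbation.

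## 6. Discussion

We close with three limitations.

**Equilibrium Selection.** Segregation is a $\pi$-equilibrium for every $\pi$, since schools can ignore labels. Our lower bounds apply to all equilibria, but our upper bound concerns only the best one. Whether strategic schools would reach it is a separate question.

**The Exponent.** We have not optimized the constants, and the value of $c$ produced by the proof of Theorem 1 is very small. We do not know whether $-k^{-1}\log L_k$ converges, even for uniform $G$.

**The Class of Economies.** The worst case in Theorems 1 and 2 ranges over all continuous positive school densities, with no common bounds on them. Finer knowledge of $F$ could reduce the number of labels needed.

## Appendix A: Proofs

Throughout, $\sigma=1/(8R)$. Note that $1/R\le g\le R$. For an interval $I$ of length $\ell$ and mean ability $\mu$, let
$$
d(I)=\int_I(y-\mu)_+\,dG=\int_I(\mu-y)_+\,dG .
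$$
Each endpoint of $I$ is at distance at least $(\ell^2\min g/2)/(\ell\max g)\ge4\sigma\ell$ from $\mu$. Hence $d(I)\ge8\sigma^2\ell^2\min g$, which gives
$$
64\sigma^3\ell^2\le d(I)\qquad\text{and}\qquad 64\sigma^3\ell\,G(I)\le d(I)\le\ell\,G(I). \tag{3}
$$

### A.1 Prices and Schedules

**Proof of Lemma 1 and Remark 2.** Suppose that students $y$ and $y'$ with the same label choose schools $x$ and $x'$. Adding their optimality conditions gives $(\varphi(x)-\varphi(x'))(y-y')\ge0$. Hence the label-$j$ students at schools of rank at most $t$ are the least able students in that label. Their masses $M_j(t)$ form a schedule, whose profile gives the equilibrium means.

Conversely, fix a schedule. Each $M_j$ is 1-Lipschitz. Let school $x$ enroll the share $M_j'(F(x))$ of its students from label $j$, all with ability $y_j(x)=Q_j(M_j(F(x)))$. This is an assignment with the given profile. Set
$$
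p_j(x)=v(x,z(x))-\varphi(x)z(x)+\int_0^xy_j\,d\varphi .
$$
A student $(y,j)$ then obtains $\varphi(0)y+\int_0^x(y-y_j)\,d\varphi$ at school $x$. Since $y_j$ is nondecreasing, any $x$ with $y_j(x)=y$ is optimal.

The inequality "$\le$" in (1) follows from $|v_z|\le1$. For the reverse inequality, fix $T\in\mathcal T$ and $\varepsilon>0$. Choose $F$ with a continuous positive density and $\|F^{-1}-T\|_1\le\varepsilon$. Take $\varphi(x)=x$ and $v(x,z)=-\sqrt{(z-x)^2+\varepsilon^2}$, which satisfy our assumptions. First-best welfare is at least $-2\varepsilon$, while a profile $z$ yields at most $\varepsilon-\|z-T\|_1$. Letting $\varepsilon\downarrow0$ proves (1).

With $v=-(z-x)^2/2$, the corresponding bounds are $-\varepsilon/2$ and, by Cauchy–Schwarz, $-(\|z-T\|_1-\varepsilon)_+^2/2$. This proves Remark 2. ∎

**Proof of Proposition 1.** We use the following result (Hobson and Neuberger, 2012; Beiglböck and Juillet, 2016, Theorem 7.3). If $H$ is atomless and $G$ is a mean-preserving spread of $H$, then there is a coupling of $z\sim H$ and $y\sim G$ with $\mathbb E[y\mid z]=z$ that is concentrated on the graphs of two nondecreasing functions $T_1$ and $T_2$.

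The efficient matching $T$ is strictly increasing, so the distribution $H$ of $T(t)$ is atomless. Assign students to schools by this coupling. Give label 1 to a student with $y=T_1(z)$, and label 2 otherwise. Let $\pi(y)$ be the conditional distribution of the label. Each label is sorted by ability, so $T\in\mathcal Z(\pi)$, and Lemma 1 applies. ∎

### A.2 Lower Bounds for Labels Fixed in Advance

**Proof of Lemma 2.** Write $I=[y_0,y_1]$ and $t_h=G(y_h)$ for $h=0,1$. Call a student *misplaced* at $t_h$ if she is enrolled by time $t_h$ and has $y>y_h$, or is not yet enrolled and has $y<y_h$. These two groups have equal mass. Therefore, the integral of $|y-y_h|$ over misplaced students equals
$$
\int_0^{t_h}(z-S)=\int_0^{t_h}(z-T_I)\le\delta .
$$
Since $g\le R$, any mass $\rho$ of students contributes at least $\rho^2/(4R)$ to such an integral. The misplaced students thus have mass at most $2\sqrt{R\delta}$, and their integral of $|y-\mu|$ is at most $\delta+2\ell\sqrt{R\delta}$.

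Define $N_j'$ and $P_j'$ like $N_j$ and $P_j$, but using the students enrolled during $(t_0,t_1]$. These students differ from those in $I$ only by misplaced students, so
$$
\sum_j\big(|N_j-N_j'|+|P_j-P_j'|\big)\le2\delta+4\ell\sqrt{R\delta}. \tag{4}
$$
Among the students enrolled during $(t_0,t_1]$, let $\tau_j\in[t_0,t_1]$ be the first time by which all those with label $j$ and $y<\mu$ have enrolled. None with label $j$ and $y>\mu$ enrolls before $\tau_j$. Order the labels so that $\tau_j$ is nondecreasing. Then
$$
-\delta\le\int_{t_0}^{\tau_i}(z-\mu)\le\sum_{j<i}P_j'-\sum_{j\le i}N_j' .
$$
Together with (4), this gives (2). ∎

**Proof of the lower bound in Theorem 1.** Fix $\pi$ and $\delta\in(L(\pi),1]$; if $L(\pi)\ge1$, there is nothing to prove. By (1), Lemma 2 applies to every interval. Let
$$
I_n=[0,\sigma^n],\qquad a_j^n=\nu_j(I_n),\qquad \eta=7\sqrt{R\delta}\,\sigma^{-2k}.
$$

Fix $n\in\{0,\dots,2k-1\}$, and apply the lemma to $I_n$, with $\ell=\sigma^n$. Since $\mu\ge4\sigma\ell$, we have $N_j\ge\sigma\ell a_j^{n+1}$ and $P_j\le\ell a_j^n$. The error term in (2) is at most $\eta\ell$. In the order given by the lemma, put $s_i=\eta+\sum_{j\le i}a_j^n$. Then (2) implies $s_{i-1}\ge\sigma a_i^{n+1}$. Also $s_{i-1}\ge\eta$, so $s_{i-1}\ge\frac\sigma2(a_i^{n+1}+\eta)$. Using $a_i^n\ge a_i^{n+1}$, we obtain
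$$
\frac{s_i}{s_{i-1}}=1+\frac{a_i^n}{s_{i-1}}\le\frac3\sigma\cdot\frac{a_i^n+\eta}{a_i^{n+1}+\eta}.
$$

Let $\Psi_n=\prod_j(a_j^n+\eta)$, which does not depend on the order of the labels. We have $s_0=\eta$ and $s_k\ge G(I_n)\ge\sigma^{2k}$. Multiplying over $i$ gives
$$
\frac{\sigma^{2k}}{\eta}\le\Big(\frac3\sigma\Big)^k\frac{\Psi_n}{\Psi_{n+1}} .
$$
If $\eta\le1$, then $\Psi_0/\Psi_{2k}\le(2/\eta)^k$. Multiplying over $n$ and taking $k$th roots yields $\sigma^{4k}/\eta^2\le(3/\sigma)^{2k}\cdot2/\eta$. Hence
$$
\eta\ge\frac{\sigma^{6k}}{2\cdot9^k}\ge\sigma^{8k},
$$
and this bound also holds if $\eta>1$. Therefore $\delta\ge\sigma^{20k}/(49R)\ge\sigma^{22k}$. ∎

**Proof of Theorem 2.** Fix $\delta>L(\pi)$.

*Part 1.* Some grade $I$ has length $\ell\ge1/k$. Only one label occurs in $I$, so (2) gives $d(I)\le3\delta+4\ell\sqrt{R\delta}$. By (3), $\delta\ge c\ell^2$.

*Part 2.* Divide $Y$ into $4k^2$ intervals of equal length $\ell$. Each $\pi_j$ is the difference of two nondecreasing functions with values in $[0,1]$. Hence, on one of these intervals $I$, the oscillations of $\pi_1,\dots,\pi_k$ sum to at most $2k/(4k^2)=1/(2k)$.

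Both $N_j$ and $P_j$ lie between $d(I)\inf_I\pi_j$ and $d(I)\sup_I\pi_j$, so $\sum_j|N_j-P_j|\le d(I)/(2k)$. Some label $i$ has $N_i\ge d(I)/k$. Applying (2) at this label gives $d(I)/(2k)\le3\delta+4\ell\sqrt{R\delta}$. By (3), $\delta\ge c\ell^2/k^2$, where $\ell=1/(4k^2)$. Reducing $c$ completes the proof. ∎

### A.3 The Moment-Measurable Example

**Proof of Theorem 3.** We have $m_x=\varepsilon(y-3x/4)(y+x/4)$. So $m(\cdot,y)$ is maximized at $\xi(y)$, where $\xi(y)=4y/3$ for $y\ge0$ and $\xi(y)=-4y$ for $y<0$.

Assigning each student to school $\xi(y)$ is feasible. School $x$ then has ability $3x/4$ with weight $3/4$ and ability $-x/4$ with weight $1/4$. This gives $z(x)=x/2+\varepsilon x^3/4$, so $v(x,z(x))=z(x)$. Since $v(x,z)\le z$ always, this assignment is efficient. Any assignment therefore loses at least
$$
\mathbb E\big[m(\xi(y),y)-m(x,y)\big].
$$
For $y\le-1/8$, we have $m_x=\frac\varepsilon4(|y|+3x/4)(\xi(y)-x)$, so the integrand is at least $\varepsilon(x-\xi(y))^2/64$.

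The cross-partial derivative of $x\,m(x,y)$ is $1+\varepsilon(4xy-3x^2/4)>0$. As in Lemma 1, each label is therefore sorted by ability in equilibrium.

Let $h=1/(8k)$. Suppose that students $y<y'$ in $[-\frac14,-\frac18]$ share a label and attend schools within $h$ of $\xi(y)$ and $\xi(y')$. Sorting implies $\xi(y)-h\le\xi(y')+h$, so $y'-y\le h/2$. Across all labels, the students in this range who attend a school within $h$ of $\xi(y)$ thus have mass at most $kh/2=1/16$. The others in the range have mass at least $1/16$. The loss is at least
$$
\frac1{16}\cdot\frac{\varepsilon h^2}{64}=2^{-16}\varepsilon k^{-2}. \qquad∎
$$

### A.4 The Upper Bound in Theorem 1

Round $R$ up to an integer, keeping $\sigma=1/(8R)$, and define the integers
$$
\kappa=\sigma^{-3},\quad \lambda=2\kappa+3,\quad \omega=3\lambda,\quad q=6\kappa^2\omega,
$$
$$
\Lambda=2\kappa^2(q+2\kappa),\qquad r=\frac{2(\Lambda+1)}{\sigma}+1 .
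$$
Fix $J$ such that $D=\lfloor2^J/(16R^2)\rfloor\ge2$. In particular, $J\ge5$.

Divide students by a uniform lottery into $K=2Jq$ *classes*. Half of the classes are *plain*, and each of these has a single label. The others form $J$ *groups* of $q$ classes. A student in group $i$ is labeled by her class and by $\lfloor2^iy\rfloor\bmod r$. This classification $\pi$ has $Jq(r+1)$ labels.

We show that every $T\in\mathcal T$ is within $2/D$ of a profile in $\mathcal Z(\pi)$. We describe the schedule by saying which students are drawn at each time. It is valid if students are drawn at total rate one and each label is drawn in increasing order of ability.

**Step 1: Reduction to adjacent cells.**

**Lemma 3.** *For every $T\in\mathcal T$, there are a function $\tilde T\in\mathcal T$ with $\|\tilde T-T\|_1\le2/D$, a partition $0=e_0<\dots<e_{\bar n}=1$ into multiples of $1/D$, and times $t_n\in[e_{n-1},e_n]$ with $t_1=0$ and $t_{\bar n}=1$, with the following property. Let $\mu_n$ be the mean ability in the cell $I_n=[S(e_{n-1}),S(e_n)]$. Then $\mu_n\le\tilde T\le\mu_{n+1}$ on $(t_n,t_{n+1})$, and*
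$$
\int_{t_n}^{t_{n+1}}\tilde T=(e_n-t_n)\mu_n+(t_{n+1}-e_n)\mu_{n+1}. \tag{5}
$$

*Proof.* Let $\Phi(t)=\int_0^tS$ and $U(t)=\int_0^tT$. Given $e_{n-1}<1$, let $e_n$ be the smallest larger multiple of $1/D$ such that the chord of $\Phi$ over $[e_{n-1},e_n]$ is somewhere at least $U$. It exists because $U(1)=\Phi(1)$. Since $U(0)=\Phi(0)$, we have $e_1=1/D$, so $\bar n\ge2$.

Let $\Pi$ be the convex polygon formed by these chords, whose slopes are the $\mu_n$. Let $\tilde T$ be the derivative of the convex function $\max(U,\Pi)$. Choose $t_n\in[e_{n-1},e_n]$ with $\Pi(t_n)\ge U(t_n)$, taking $t_1=0$ and $t_{\bar n}=1$. The line through the $n$th chord supports $\max(U,\Pi)$ at $t_n$. This gives the bounds on $\tilde T$ and (5).

It remains to bound $\|\tilde T-T\|_1$, which is the total variation of $(\Pi-U)_+$. On $[e_{n-1},e_n]$, the function $\Pi-U$ is concave and is nonpositive at both ends. So this interval contributes $2\max(\Pi-U)_+$.

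Put $e=e_n-1/D$. Let $\hat\Phi$ equal the chord of $\Phi$ on $[e_{n-1},e]$ and equal $\Phi$ on $[e,e_n]$. By the minimality of $e_n$, we have $U\ge\hat\Phi$. The function $\Pi-\hat\Phi$ is linear on $[e_{n-1},e]$ and vanishes at $e_{n-1}$, so it attains its maximum on $[e,e_n]$. It also vanishes at $e_n$, and its slope is at most the length $|I_n|$ in absolute value. Its maximum is thus at most $|I_n|/D$. Summing over $n$ proves the lemma. ∎

We will implement $\tilde T$ exactly.

**Step 2: Strips.** Consider a cell $I$ of length $\ell$ and mean $\mu$. Call its students *negative* or *positive* according to the sign of $y-\mu$. The *moment* of a population of one sign is its integral of $|y-\mu|$. A population is *balanced* if its mean is $\mu$; its moment is then that of either half. Within the cell, measure mass in units of $G(I)/K$ and moments in units of $d(I)/K$. A whole class is balanced, with mass 1 and moment 1.

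The *level* of the cell is the integer $i$ with $\sigma\ell/2<2^{-i}\le\sigma\ell$. Since $\ell\ge1/(RD)$, we have $1\le i\le J$.

Within distance $3\sigma\ell$ of each endpoint, $I$ contains two dyadic intervals of length $2^{-i}$. The students of group $i$ in one of these four intervals form a *strip*. On each side of $\mu$, call one strip *main* and the other *spare*. A *piece* of a strip consists of its students in a subinterval, so it is taken equally from the $q$ classes. Strips have three properties.

- **(a)** Every strip is at distance at least $\sigma\ell$ from $\mu$. By (3), a piece with moment $s$ has mass between $s/\kappa$ and $\kappa s$.
- **(b)** Every strip has moment at least $q/\kappa$. Indeed, in absolute terms its moment is at least $(q/K)\sigma^2\ell^2\min g/2\ge(q/K)\cdot4\sigma^3\ell G(I)$.
- **(c)** The labels of a strip are carried by no other students within distance $\Lambda\ell$ of $I$. Indeed, their next occurrence is at distance $(r-1)2^{-i}\ge(\Lambda+1)\ell$ from the strip.

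The pieces that we take from the strips of a given cell will have total mass at most $(\omega+1)+\omega+4\kappa\le3\omega$. The three terms arise in Steps 3, 4, and 5, respectively. By (a), their total moment is at most $3\kappa\omega\le q/\kappa$, so by (b) they fit in the strips without overlapping. They remove less than $1/2$ unit of mass, and less than $1/2$ unit of moment, from each class.

**Step 3: Splitting the cells.** We split cell $I_n$ into two balanced populations. The *early part* $B_n$ has absolute mass $t_n-e_{n-1}$, and the *late part* $A_n$ has absolute mass $e_n-t_n$. Designate as *small* a part with at most half of the cell's mass, and call the other part *large*.

Suppose that $B_n$ is small. If its mass is at most $\omega+1$, form it from bottom pieces of the two main strips, with equal moments. Otherwise, form it from such pieces with total mass in $(\omega,\omega+1]$, together with a whole number of plain classes. If instead $A_n$ is small, do the same with top pieces. The large part consists of the remaining students.

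In every label, the students of $B_n$ lie below those of $A_n$. By (5), $A_n\cup B_{n+1}$ has exactly the mass and total ability that $\tilde T$ requires on $[t_n,t_{n+1}]$. Also, $B_1$ and $A_{\bar n}$ are empty. It therefore suffices to fill each time interval $[t_n,t_{n+1}]$ from $A_n\cup B_{n+1}$, drawing every label in increasing order.

**Step 4: Drawing a part at constant mean.** Consider a population in one cell that consists of *bodies* and a *reserve*.

- A body is a balanced portion of one class, with mass and moment in $[1/2,1]$. Different bodies belong to different classes.
- The reserve is a balanced union of strip pieces. It consists of a positive *lead* of moment 1, a negative *tail*, and a possibly empty positive tail.

Given an order of the bodies, form two lists. The negative list contains the negative halves of the bodies in order, followed by the negative tail. The positive list contains the lead, then the positive halves in order, and then the positive tail. Draw from the two lists at equal rates of moment, taking each item from the bottom up. Parametrize the result by the total mass drawn, and call it a *stream*. Its instantaneous mean is always $\mu$.

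Let $s_j$ be the total moment of the first $j$ bodies. The negative half of body $j$ ends at cumulative moment $s_j$, and its positive half begins at $s_{j-1}+1\ge s_j$. So each body is drawn in increasing order of ability.

Body $j$ ends at cumulative moment $s_j+1$. By then we have drawn the first $j$ bodies, the lead, and one further unit of moment from the negative list. This last unit involves at most two further bodies and a tail piece of moment at most 1. By (a), when body $j$ ends,
$$
\text{mass drawn}\le\text{mass of the first }j\text{ bodies}+2+2\kappa. \tag{6}
$$

We draw a late part as follows.

- *It is small and contains no plain classes.* Draw its two pieces at equal rates of moment. There are no bodies, and we call the whole part its reserve.
- *It is small and contains plain classes.* These classes are its bodies, and its strip pieces are its reserve. The reserve has mass above $\omega\ge2\kappa$, so by (a) its positive piece has moment at least 1. The lead is the bottom of that piece.
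- *It is large.* The lead consists of its lowest students in the positive main strip, and the tails are top pieces of the main strips. Choose the tails so that the reserve is balanced and has mass $\omega$. This is possible by continuity, because the reserve with an empty positive tail has mass at most $2\kappa$. What remains of each class in the part is a body, by Step 2.

In all cases, every label is drawn in increasing order. Indeed, the lead precedes all positive halves, and each tail follows all halves of its own sign. Whenever there are bodies, the reserve has mass at least $\omega$.

An early part is drawn by the mirror construction, which reverses both ability and time. Again, every label is drawn in increasing order. The mirror image of (6) says that, when a body begins,
$$
\text{mass remaining}\le\text{mass of the later bodies}+\lambda, \tag{7}
$$
where $\lambda=1+(2+2\kappa)$ includes the mass of the body itself.

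**Step 5: Clearing the way for a short cell.** Fix $n$, and write $A=A_n$ and $B=B_{n+1}$. Let $I$ and $I'$ be their cells, with lengths $\ell,\ell'$ and means $\mu<\mu'$. All preceding constructions are symmetric under reversal of ability and time, so we may assume that $\ell'\le\ell$.

We need the labels of $B$'s reserve to be absent from what remains of $A$. If $\ell\le\Lambda\ell'$, this holds by (c). If $\ell>\Lambda\ell'$, the cells have different levels. If, in addition, $A$ is small, the requirement again holds, because $A$ contains only plain classes and pieces of its own strips. In these cases, put $t_*=t_n$, let $Z$ be empty, and go to Step 6.

Suppose now that $\ell>\Lambda\ell'$ and $A$ is large. Then $A$ contains the whole of the $q$ classes at the level of $I'$. We enroll these students first. Form a stream with these $q$ classes as bodies. Its lead and negative tail are bottom pieces of the spare strips of $I$, each with moment 1. The stream has mean $\mu$ and mass at most $q+2\kappa$.

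To raise the mean to $\tilde T$, mix this stream with students from $A$'s portion of the positive main strip, taken from the bottom up. Draw these extra students so that their absolute moment by time $t$ equals $\int_{t_n}^t(\tilde T-\mu)$. We now check that few are needed.

The function $\tilde T-\mu$ is nonnegative and nondecreasing on $[t_n,t_{n+1}]$. This interval has length at least $G(I)/2$, because $A$ is large. By (5),
$$
\int_{t_n}^{t_{n+1}}(\tilde T-\mu)\le(\mu'-\mu)G(I')\le\frac{2\ell R\,G(I)}{\Lambda}.
$$
Hence $\tilde T(t)-\mu\le\ell/(\sigma\Lambda)$ for $t\le t_n+G(I)/4$. By (a), during this period the extra students are drawn at rate at most $1/(\sigma^2\Lambda)\le\kappa/\Lambda\le1/2$.

The stream is therefore drawn at rate at least $1/2$. It is exhausted at a time $t_*$ by which the total mass drawn is at most $2(q+2\kappa)\le K/4$, so $t_*$ falls within this period. The extra students have mass at most $2(q+2\kappa)\kappa/\Lambda=1/\kappa$. By (a), their moment $s$ is at most 1.

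Finally, set aside a top piece $Z$ of the negative spare strip, with moment $s$. The four pieces taken in this step have total mass at most $4\kappa$ and are jointly balanced. They are taken at most once per cell, since a cell has only one large part. What remains of $A$, excluding $Z$, is balanced, and we draw it as a large late part in Step 4. In each label, the students already drawn lie below it, and $Z$ lies above it.

**Step 6: Merging the two streams.** Form a *lower list* from the stream of what remains of $A$, followed by $Z$. Let $h(u)\le\mu$ be its instantaneous mean after absolute mass $u$ has been drawn. The *upper list* is the stream of $B$, with constant mean $\mu'$. For $t\in[t_*,t_{n+1}]$, define the masses $u_A(t)$ and $u_B(t)$ drawn from the two lists by
$$
\int_0^{u_A(t)}(\mu'-h)=\int_{t_*}^t(\mu'-\tilde T),\qquad u_B(t)=t-t_*-u_A(t).
$$
Since $h\le\mu\le\tilde T\le\mu'$, both masses are nondecreasing. The resulting mean is $\tilde T$. By (5), both lists are exhausted at $t_{n+1}$. It remains to order the bodies so that every label appearing in both lists is finished in the lower list before it begins in the upper list.

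By (c) and $\ell'\le\ell$, the labels of $A$'s reserve and of $Z$ do not occur in $B$. By Step 5, the labels of $B$'s reserve do not occur in the lower list. A shared label therefore belongs to a class that has a body in both streams. Call such classes *common*. If there are none, we are done.

Let $a_j,b_j\in[1/2,1]$ be the masses of the two bodies of common class $j$, each in its own cell's units. Number the common classes so that $a_j/b_j$ is nondecreasing. Place them in this order at the beginning of $A$'s stream and at the end of $B$'s stream. Write $a=\sum_ja_j$ and $b=\sum_jb_j$. Let $\alpha\ge a+\omega$ and $\beta\ge b+\omega$ be the masses of the two streams, excluding $Z$. From now on, measure $u_A$ and $u_B$ in their cells' units as well.

Let $t'$ be the first time at which $u_A=\alpha$. Before $t'$, we have $h=\mu$. Since $\tilde T$ is nondecreasing, $u_A$ is concave and $u_B$ is convex on $[t_*,t']$. Both vanish at $t_*$, so
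$$
\frac{u_A(t)}{\alpha}\ge\frac{t-t_*}{t'-t_*}\ge\frac{u_B(t)}{\beta}\qquad\text{for }t\in[t_*,t']. \tag{8}
$$

Fix a common class $j$, and put $\theta=(b_1+\dots+b_j)/b$. Our ordering implies $a_1+\dots+a_j\le\theta a$. By (6), the body of class $j$ in $A$ is finished once $u_A\ge\theta a+\lambda$. By (7), its body in $B$ does not begin until $u_B\ge\beta-(1-\theta)b-\lambda$. Moreover,
$$
\frac{\theta a+\lambda}{a+\omega}+\frac{(1-\theta)b+\lambda}{b+\omega}\le1. \tag{9}
$$
To verify (9), note that its left side is affine in $\theta$. At $\theta=1$, it equals $1-2\lambda/(a+\omega)+\lambda/(b+\omega)$, which is at most 1 because $a\le2b$. The case $\theta=0$ is symmetric.

If the body in $B$ begins after $t'$, all of $A$'s stream is already finished. Otherwise, (8) and (9) show that, when it begins,
$$
\frac{u_A}{\alpha}\ge\frac{u_B}{\beta}\ge1-\frac{(1-\theta)b+\lambda}{b+\omega}\ge\frac{\theta a+\lambda}{a+\omega}\ge\frac{\theta a+\lambda}{\alpha}.
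$$
So the body in $A$ is finished in this case too. Every label is thus drawn in increasing order, and $\tilde T\in\mathcal Z(\pi)$.

**Step 7: Conclusion.** By (1) and Lemma 3, $L(\pi)\le2/D$. The classification $\pi$ depends only on $J$ and $R$.

To make it deterministic, divide $Y$ into intervals of length $1/D$. Cut each such interval $E$ into consecutive subintervals with $G$-masses $\nu_j(E)$, and give label $j$ to the $j$th subinterval. Every label keeps its total mass, and its quantile function changes by at most $1/D$. The same schedules therefore have profiles within $1/D$ of the original ones, and the worst-case loss is at most $3/D$.

Given $k$, take $J=\lfloor k/(q(r+1))\rfloor$ and leave any extra labels unused. If $D\ge2$, then $3/D\le96R^2\,2^{-J}$. For the finitely many smaller $k$, use $L(\pi)\le1$. This proves the upper bound, with $c=(\log2)/(q(r+1))$ and a constant $C$ that depends only on $R$. ∎
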